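# Median hyperplanes in Finsler spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** A median hyperplane of demand points $x_1,\dots,x_M$ with weights $w_m>0$ is a hyperplane $H$ minimizing

$$f(H)=\sum_{m=1}^M w_m\,d(x_m,H).$$

Martini and Schöbel proved that in every $n$-dimensional normed space some median hyperplane passes through $n$ affinely independent demand points, and they proposed to study non-Euclidean spaces.

We consider all complete, continuous, symmetric Finsler metrics with straight shortest lines on a convex domain of $R^n$ or on projective $n$-space, $n\ge2$. We show that among these the incidence theorem holds exactly for normed spaces, hyperbolic space and elliptic space. Neither differentiability nor strict convexity is assumed, and every other metric of this class fails for some set of $n+1$ points. For $n\ge3$ the straightness of shortest lines need not be assumed.

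## 1 Introduction

We ask in which geometries a hyperplane with least weighted distance sum to a finite point set can always be chosen through $n$ of the points. The question connects three areas.

1. In *location theory* and *robust statistics* this incidence criterion reduces a non-convex problem to finitely many candidates. For Euclidean distances it was obtained in [NM80] and [KM90]. Martini and Schöbel [MS98] extended it to all norms, and showed that every median hyperplane is then pseudo-halving. Their concluding remarks suggest passing to non-Euclidean spaces, such as those of constant curvature. They later proved that *every* median hyperplane of every weighted set satisfies the criterion if and only if the norm is smooth [MS99]. Gauges were treated in [PC01], and great circles on the two-dimensional sphere in [BJS07].

2. In *metric geometry*, hyperplanes are natural objects for the metrics whose shortest lines are straight. These are the subject of Hilbert's fourth problem, see [Ham03], [Bus55] and the survey [Pap13]. The class is very large. It contains the Hilbert geometry of every bounded convex domain, and the sum of two such metrics on one domain is again such a metric.

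3. In *Finsler geometry* there are rigidity theorems which single out special spaces by a metric inequality. For conditions of non-positive curvature see [KS58] (Hilbert geometries) and [IL19] (smooth Finsler metrics). We obtain a theorem of this kind from the incidence criterion.

**Definition 1** *Let $n\ge2$, and let $\Omega$ be an open convex subset of $R^n$ or the projective space $RP^n$.*

1. *A Finsler metric on $\Omega$ is a continuous function $F(x,v)$ on the tangent bundle which is a norm in $v$ for each $x$. The distance $d(x,y)$ is the infimum of the $F$-lengths of piecewise $C^1$ curves from $x$ to $y$. We call $F$ complete if $d$ is complete.*
2. *$F$ is projective if every point has a convex neighbourhood in which all straight segments are shortest curves.*
3. *The classical spaces are $R^n$ with a norm, the open unit ball with a positive multiple of the Cayley–Klein metric (hyperbolic space), and $RP^n$ with a positive multiple of its standard metric (elliptic space).*

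A *hyperplane* $H$ is a non-empty intersection of $\Omega$ with an affine or projective hyperplane, and $d(x,H)=\inf_{z\in H}d(x,z)$. Weights are positive, and we exclude the trivial case that all demand points lie in one hyperplane. A hyperplane is *spanned* if it contains $n$ affinely (in $RP^n$: projectively) independent demand points.

**Definition 2** *$F$ has the incidence property if every weighted set of demand points has a spanned median hyperplane. It has the strong incidence property if, in addition, all median hyperplanes are spanned. For $\Omega\subset R^n$, a hyperplane is pseudo-halving if each of its open sides carries at most half of the total weight.*

Our main result is Theorem 3. *A complete Finsler metric, assumed to be projective if $n=2$, has the incidence property if and only if it is classical up to a projective transformation.* Within the same class we also determine the spaces with the strong incidence property, and those in which both statements of [MS98] hold.

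Section 2 treats hyperbolic and elliptic space. Section 3 derives a necessary condition from sets of $n+1$ points. Sections 4 and 5 turn it into a differential equation for the metric, for $n\ge3$ and $n=2$ respectively. Section 6 solves that equation. We finish with an example and some open questions.

## 2 Results for spaces of constant curvature

The following theorem rests on the rotation argument familiar from the Euclidean case. For the sphere of dimension two compare [BJS07].

**Theorem 1**

1. *Hyperbolic space has the strong incidence property. It contains a weighted set whose only median hyperplane is not pseudo-halving.*
2. *Elliptic space has the incidence property, but not the strong one.*

**Proof:** Give $R^{n+1}$ the Lorentzian, respectively Euclidean, scalar product. Points are represented by vectors with $\langle x,x\rangle=-1$, respectively $+1$. Hyperplanes have the form $c^\perp$ with $\langle c,c\rangle=1$, and

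$$d(x,c^\perp)=\operatorname{arsinh}|\langle x,c\rangle|,\qquad\text{respectively}\qquad d(x,c^\perp)=\arcsin|\langle x,c\rangle| .$$

The hyperplanes within a given distance of $x_1$ form a compact set, so median hyperplanes exist.

Let $H=c^\perp$ be a median hyperplane which is not spanned. The demand points in $H$ span a linear space of dimension at most $n-1$. Hence there is a vector $c'$ with $\langle c',c'\rangle=1$ which is orthogonal to them and to $c$. (In the Lorentzian case every non-zero vector orthogonal to a point has positive square. If $H$ contains no demand point, use $n\ge2$.)

Rotate $H$ by putting $c(t)=c\cos t+c'\sin t$. The demand points in $H$ remain in $c(t)^\perp$. For the others we have $|\langle x_m,c(t)\rangle|=r_m|\cos(t-t_m)|$ with $r_m>0$. Let $I$ be the largest open interval around $0$ on which none of these functions vanishes. It is bounded.

*ad 1:* The function $\operatorname{arsinh}(r\cos t)$ is strictly concave for $|t|<\pi/2$. So $f(c(t)^\perp)$ is strictly concave on $I$ and cannot have a minimum at $0$. This proves the first claim.

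Now let $x_1,\dots,x_n$ be the vertices of a regular simplex with centre $o$ and circumradius $r>0$ in a hyperplane $c^\perp$, and let $x_0=o\cosh\varepsilon+c\sinh\varepsilon$. Let $\lambda_0,\dots,\lambda_n$ be the basis dual to $x_0,\dots,x_n$. The distance $\alpha_j$ from $x_j$ to the hyperplane through the other points satisfies $\sinh\alpha_j=\langle\lambda_j,\lambda_j\rangle^{-1/2}$.

For $j\ge1$, the identity $x_1+\dots+x_n=(n\cosh r)\,o$ gives $\langle\lambda_j,c\rangle=-\coth\varepsilon/(n\cosh r)$, while the component of $\lambda_j$ in $c^\perp$ does not depend on $\varepsilon$. Thus $\alpha_j/\varepsilon\to n\cosh r$ as $\varepsilon\to0$, whereas $\alpha_0=\varepsilon$. Take $w_1=\dots=w_n=1$ and $n<w_0<n\cosh r$. For small $\varepsilon$ the only median hyperplane is $c^\perp$, and $x_0$ carries more than half of the weight.

*ad 2:* For $|t|<\pi/2$ and $r<1$, the function $\arcsin(r\cos t)$ has second derivative

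$$-r(1-r^2)\cos t\,(1-r^2\cos^2t)^{-3/2}<0 .$$

For $r=1$ it equals $\pi/2-|t|$. So $f(c(t)^\perp)$ is concave on $I$, and being minimal at $0$ it is constant. An endpoint of $I$ gives a median hyperplane containing more demand points than $H$. Repeating this step leads to a spanned one.

Finally, take an orthonormal basis $e_0,\dots,e_n$ with unit weights. Every spanned hyperplane has $f=\pi/2$. The same value is attained by $(e_0\cos t+e_1\sin t)^\perp$ for $0<t<\pi/2$, and this hyperplane is not spanned. q.e.d.

## 3 Results for pencils of hyperplanes

In Sections 3 to 5, $F$ is a Finsler metric, not necessarily complete, with the following property.

**(S)** *Every weighted set of $n+1$ independent points has a spanned median hyperplane.*

If $\Omega=RP^n$ we work in a fixed affine chart. Curves will be needed only between nearby points, and almost shortest curves between such points stay in the chart. We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes constants which are uniform on the compact set under consideration.

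For a covector $\xi\ne0$ let $N(x,\xi)=\max\{\xi(v):F(x,v)=1\}$ be the dual norm, and put

$$u(x,\xi)=\log N(x,\xi).$$

A *normal* at $(x,\xi)$ is a vector $\nu$ with $\xi(\nu)=1$ and $F(x,\nu)=1/N(x,\xi)$. Normals are locally bounded, and limits of normals are normals. Since $N(x,\cdot)$ is convex, the one-sided derivative of $u(x,\cdot)$ at $\xi$ in direction $\kappa$ is

$$u'(x,\xi;\kappa)=\max\{\kappa(\nu):\nu\text{ is a normal at }(x,\xi)\}.$$

So $u(x,\cdot)$ is differentiable at $\xi$ exactly if the normal is unique. The normal is then the gradient, and we denote it by $\nu(x,\xi)$.

Near a point $x_0$, the distance $d$ differs from the distance of the norm $F(x_0,\cdot)$ by a factor tending to $1$. Let $x\to x_0$, and let the affine function $h$ tend to one which vanishes at $x_0$ and has linear part $\xi\neq0$. For $H=\{h=0\}$ we then get

$$d(x,H)=(1+o(1))\,|h(x)|\,e^{-u(x_0,\xi)}. \tag{1}$$

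Moreover, $x$ eventually has a *foot* on $H$, that is, a nearest point $z\in H$. The vectors $(x-z)/h(x)$ are bounded, and their accumulation points are normals at $(x_0,\xi)$.

**Lemma 1** *Let $x_0,\dots,x_n$ be independent, and let $\alpha_i$ be the distance from $x_i$ to the hyperplane through the other points. Then every hyperplane $H$ satisfies*

$$\sum_{i=0}^n\frac{d(x_i,H)}{\alpha_i}\ge1. \tag{2}$$

**Proof:** For the weights $w_i=1/\alpha_i$ every spanned hyperplane has $f=1$. q.e.d.

From now on (S) is used only through (2).

**Lemma 2** *Let $h,k$ be affine functions which vanish at $p\in\Omega$ and have independent linear parts $\xi,\kappa$. Put $H_s=\{h+sk=0\}$ and $\theta=u'(p,\xi;\kappa)$, and let $a\in H_0$ with $k(a)\ne0$. Then*

$$|k(a)|\,e^{-u(a,\xi)}\ge(1+\theta)\,d(a,H_1). \tag{3}$$

*If $\theta>-1$ and $z$ is a foot of $a$ on $H_1$ with $k(z)/k(a)>0$ (and with $z$ close to $a$ if $\Omega=RP^n$), then*

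$$u(z,\xi+\kappa)-u(a,\xi)\ \ge\ u(p,\xi+\kappa)-u(p,\xi)+\log(1+\theta)+\log\frac{k(z)}{k(a)}. \tag{4}$$

**Proof:** Let $0<s<1$ and $g(s)=u(p,\xi+s\kappa)$. Apply (2) to $H_s$ and the simplex formed by $a$, a point $b\in H_1\setminus H_0$, and $n-1$ independent points of $H_0\cap H_1$. This gives

$$\frac{d(a,H_s)}{d(a,H_1)}+\frac{d(b,H_s)}{d(b,H_0)}\ge1 .$$

Let $b\to p$. Since $(h+sk)(b)=(1-s)h(b)$, formula (1) yields

$$d(a,H_s)\ge\left(1-(1-s)e^{g(0)-g(s)}\right)d(a,H_1). \tag{5}$$

Dividing by $s$ and letting $s\to0$, we get (3) from (1).

The hyperplane $H_s$ separates $a$ from $z$. Therefore $d(a,H_1)=d(a,z)\ge d(a,H_s)+d(z,H_s)$, and (5) implies

$$d(z,H_s)\le(1-s)e^{g(0)-g(s)}d(a,H_1).$$

Dividing by $1-s$ and letting $s\to1$, we get

$$|k(z)|\,e^{-u(z,\xi+\kappa)}\le e^{g(0)-g(1)}d(a,H_1).$$

Together with (3) this is (4). q.e.d.

Since $u$ is only known to be continuous, we use one-sided derivatives. A covector $\zeta$ is a *supergradient* of a function $\varphi$ at $y_0$ if $\varphi(y)\le\varphi(y_0)+\zeta(y-y_0)+o(|y-y_0|)$. We need two standard facts about a continuous function on an open set [CLSW98, Chapter 1]. It has supergradients at a dense set of points. If its supergradients are locally bounded, then it is locally Lipschitz.

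**Definition 3** *The pair $(a,\xi)$ is an upper flag if $u$ has a supergradient there. We denote the part of the supergradient belonging to the first variable by $A$.*

At an upper flag the normal is unique, and the other part of the supergradient is $\nu(a,\xi)$. Points of differentiability of $u$ are upper flags, with $A=A(a,\xi)=\partial_xu$. The next lemma says that the normals along the hyperplane of an upper flag are concurrent or parallel.

**Lemma 3** *Let $(a,\xi)$ be an upper flag and $H=\{x:\xi(x-a)=0\}$. Then for every $p\in H$ the normal at $(p,\xi)$ is unique, and*

$$\nu(p,\xi)=\nu(a,\xi)+\beta\,(p-a),\qquad\text{where }\ \beta=\tfrac12A(\nu(a,\xi)). \tag{6}$$

*The number $\beta$ is bounded if $|\xi|=1$ and $a$ stays in a compact set.*

**Proof:** Let $p\neq a$, $\nu=\nu(a,\xi)$ and $h=\xi(\cdot-a)$. Choose $\kappa$ with $\kappa(a-p)\ne0$ and put $k=\kappa(\cdot-p)$. We apply (4) to $h$ and $\varepsilon k$ and let $\varepsilon\downarrow0$.

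The foot is $z=a-\varepsilon k(a)\nu+o(\varepsilon)$, so $k(z)/k(a)=1-\varepsilon\kappa(\nu)+o(\varepsilon)$. The left side of (4) is at most $\varepsilon(\kappa(\nu)-2\beta k(a))+o(\varepsilon)$. The right side equals $\varepsilon(2u'(p,\xi;\kappa)-\kappa(\nu))+o(\varepsilon)$. Hence

$$u'(p,\xi;\kappa)\le\kappa\big(\nu+\beta(p-a)\big).$$

By continuity this holds for all $\kappa$. So $\nu+\beta(p-a)$ is the only normal at $(p,\xi)$. The bound on $\beta$ follows by taking $p$ at a fixed small distance from $a$. q.e.d.

The aim of the next two sections is the following statement.

**(E)** *The function $u$ is locally Lipschitz, and there is a locally bounded measurable covector field $q$ such that for almost all $(x,\xi)$*

$$A(x,\xi)=q_x+q_x(\nu(x,\xi))\,\xi .$$

## 4 Locating hyperplanes in dimension $n\ge3$

In this section $F$ need not be projective.

**Lemma 4** *For $n\ge3$ statement (E) holds.*

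**Proof:** *Step 1: Separation of variables.* Let $p\neq p'$, and let $\xi,\kappa$ be independent covectors annihilating $p'-p$. Apply (3) to $h=\xi(\cdot-p)$ and $k=\varepsilon\kappa(\cdot-p)$, and let $a\to p'$. By (1),

$$\exp\big(u(p',\xi+\varepsilon\kappa)-u(p',\xi)\big)\ge1+\varepsilon\,u'(p,\xi;\kappa).$$

Letting $\varepsilon\downarrow0$ gives $u'(p',\xi;\kappa)\ge u'(p,\xi;\kappa)$, and by symmetry equality holds. It follows that $\Delta(p,p')=u(p',\xi)-u(p,\xi)$ has the same value for all $\xi\ne0$ annihilating $p'-p$.

Any three points lie in a hyperplane, so $\Delta(p,p')+\Delta(p',p'')=\Delta(p,p'')$. Thus $\Delta(p,p')=\ell(p')-\ell(p)$ for a continuous function $\ell$, and

$$u(x,\xi)=\ell(x)+\psi(\xi,\xi(x)). \tag{7}$$

Here $\psi$ is defined on the open set of all $(\xi,c)$ for which the hyperplane $\{\xi=c\}$ meets $\Omega$.

*Step 2: $\psi$ is locally Lipschitz.* Fix $(\xi_0,c_0)$. Consider the pairs $(\kappa,c')$ for which $\{\kappa=c'\}$ crosses $\{\xi_0=c_0\}$ transversally at a point of $\Omega$. They form a non-empty open set, which therefore contains a basis of $R^{n+1}$. Let $(\kappa,c')$ belong to this basis and let $(\xi,c)$ be near $(\xi_0,c_0)$. All hyperplanes $\{\xi+s\kappa=c+sc'\}$ pass through a common point $x$ in a fixed compact set. By (7) at $x$, the function $\psi$ is uniformly Lipschitz in $s$ for small $s$. As this holds in each basis direction, the claim follows.

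*Step 3: $\ell$ is locally Lipschitz.* Let $\zeta\ne0$ be a supergradient of $\ell$ at $a$, and put $\xi=\zeta/|\zeta|$ and $h=\xi(\cdot-a)$. Choose $p$ with $h(p)=0$ at a fixed small distance from $a$. Choose $k$ with $k(p)=0$, $k(a)=1$ and $|\kappa|\le C$.

Let $z$ be a foot of $a$ on $\{h+\varepsilon k=0\}$. Then $|z-a|\le C\varepsilon$ and $\xi(z-a)=-\varepsilon+o(\varepsilon)$. The right side of (4), applied to $\varepsilon k$, is at least $-C\varepsilon$. With (7) and Step 2 we get

$$-C\varepsilon\le\ell(z)-\ell(a)\le-|\zeta|\varepsilon+o(\varepsilon).$$

So $|\zeta|\le C$. Hence $\ell$ and $u$ are locally Lipschitz.

*Step 4: The equation.* For almost all $(x,\xi)$, the function $\ell$ is differentiable at $x$ and $\psi$ is differentiable at $(\xi,\xi(x))$. Then (7) gives $A=d\ell+\psi_c\,\xi$, and $\nu(p,\xi)=\psi_\xi+\psi_c\,p$ for all $p$ with $\xi(p)=\xi(x)$. Comparison with (6) shows that $\beta=\psi_c$ and

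$$2\psi_c=A(\nu)=d\ell(\nu)+\psi_c .$$

Therefore $\psi_c=d\ell(\nu)$, and (E) holds with $q=d\ell$. q.e.d.

## 5 Locating lines in the plane

Two points of the plane lie on only one line, so Step 1 above is not available. In this section $n=2$ and $F$ is projective.

**Lemma 5** *The function $u$ is locally Lipschitz.*

**Proof:** *Step 1: Comparison of normals.* We claim that for $p,p'$ in a compact set, and $|\xi|=1$ with $\xi(p-p')=0$,

$$\text{every normal }\nu'\text{ at }(p',\xi)\text{ is within }C|p-p'|\text{ of a normal at }(p,\xi). \tag{8}$$

Consider the closure of the set of triples $(a,\eta,\nu(a,\eta))$ in which $(a,\eta)$ is an upper flag. If $(p',\xi,\nu')$ lies in this closure, (8) follows from Lemma 3 by passing to the limit. Upper flags are dense, so the closure contains all triples with a unique normal, and also their limits. By convexity of $N(p',\cdot)$, every normal at $(p',\xi)$ is a convex combination of such limits. This proves (8).

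*Step 2: A half-turn.* Let $(a,\xi)$ be an upper flag with $|\xi|=1$, and let $\tau$ be a unit vector with $\xi(\tau)=0$. We show that $A(\tau)\ge-C$.

Take a small $\delta>0$ and put $p=a+\delta\tau$. Choose an integer $J$ with $\varepsilon=\pi/J\le\delta$. Let $\xi_j$ be $\xi$ rotated through the angle $j\varepsilon$, and put

$$L_j=\{x:\xi_j(x-p)=0\},\qquad\kappa_j=\xi_{j+1}-\xi_j,\qquad k_j=\kappa_j(\cdot-p).$$

Let $a_0=a$, and let $a_{j+1}$ be a foot of $a_j$ on $L_{j+1}$. Since short segments are shortest curves, $a_{j+1}$ is a foot of every point of $[a_j,a_{j+1}]$. By the remark after (1),

$$a_j-a_{j+1}=k_j(a_j)\,\nu_{j+1}$$

with a normal $\nu_{j+1}$ at $(a_{j+1},\xi_{j+1})$. In particular $|a_{j+1}-a_j|\le C\varepsilon|a_j-p|$. So the points $a_j$ differ from $p$, stay within distance $C\delta$ of $p$, and follow a ray rotating about $p$. After the half-turn we have

$$a_J=a+t\tau\qquad\text{with }\ \delta\le t\le C\delta .$$

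By (8) there are normals $\tilde\nu_j$ at $(p,\xi_j)$ with $|\tilde\nu_j-\nu_j|\le C\delta$ for $j\ge1$. Let $\tilde\nu_0$ be any normal at $(p,\xi)$, and put $D_j=u(a_j,\xi_j)-u(p,\xi_j)$. We have $u'(p,\xi_j;\kappa_j)\ge\kappa_j(\tilde\nu_j)$ and $k_j(a_{j+1})/k_j(a_j)=1-\kappa_j(\nu_{j+1})$. So (4) gives

$$\begin{aligned}D_{j+1}-D_j&\ge\log(1+\kappa_j(\tilde\nu_j))+\log(1-\kappa_j(\nu_{j+1}))\\&\ge-C\varepsilon\big(|\tilde\nu_{j+1}-\tilde\nu_j|+\delta+\varepsilon\big).\end{aligned}$$

The points $N(p,\xi_j)\tilde\nu_j$ lie in cyclic order on the unit circle of $F(p,\cdot)$. Hence $\sum_j|\tilde\nu_{j+1}-\tilde\nu_j|\le C$, and summation yields $D_J-D_0\ge-C\delta$. Since $\xi_J=-\xi$ and $u$ is even in $\xi$, this means

$$-C\delta\le u(a+t\tau,\xi)-u(a,\xi)\le tA(\tau)+o(\delta).$$

Letting $\delta\to0$ we obtain $A(\tau)\ge-C$.

The same holds for $-\tau$, and $A(\nu)=2\beta$ is bounded by Lemma 3. So the supergradients of $u$ are locally bounded. q.e.d.

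By duality, $F$ is locally Lipschitz as well. For a vector $\tau\neq0$ we write $\xi_\tau=\det(\tau,\cdot)$. The unit circles may have corners and edges, so the next two lemmas provide derivatives in *every* direction.

**Lemma 6** *For almost every $x$ the limit*

$$T(\tau)=\lim_{t\to0}\frac{u(x+t\tau,\xi_\tau)-u(x,\xi_\tau)}{t}$$

*exists for all $\tau\ne0$. The function $T$ is Lipschitz and homogeneous of degree one. For almost all $\tau$, with $\nu=\nu(x,\xi_\tau)$, it satisfies*

$$dT_\tau(\nu)=\tfrac12A(x,\xi_\tau)(\nu).$$

**Proof:** By the theorems of Rademacher and Fubini, for almost every $x$ the function $u$ is differentiable at $(x,\xi_\tau)$ for almost all $\tau$, and at $(y,\xi_{y-x})$ for almost all $y$. Fix such an $x$ and put

$$\varphi(y)=u(y,\xi_{y-x})-u(x,\xi_{y-x}),\qquad\varphi(x)=0 .$$

This function is continuous, and locally Lipschitz away from $x$.

Let $y=x+t\tau$ be one of the above points of differentiability, and write $\xi=\xi_\tau$. Lemma 3 gives

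$$\nu(y,\xi)=\nu(x,\xi)+t\beta\tau,\qquad A(y,\xi)(\nu(y,\xi))=2\beta .$$

Here $\beta=\beta(\tau)$ is the rate of change of the normal along the line through $x$ and $y$, so it does not depend on $t$. Using $\nu(\cdot,t\xi)=\nu(\cdot,\xi)/t$, we find for every vector $v$

$$d\varphi_y(v)=A(y,\xi)(v)+\tfrac1t\det(v,t\beta\tau)=A(y,\xi)(v)-\beta\,\xi(v).$$

Thus $d\varphi$ is bounded near $x$, and $d\varphi_y(\nu(y,\xi))=\beta$.

Consequently the functions $\varphi_t(\tau)=\varphi(x+t\tau)/t$ are uniformly Lipschitz. For almost all $\tau$ they satisfy

$$(d\varphi_t)_\tau\big(\nu(x,\xi_\tau)\big)=\beta(\tau)+O(t),$$

locally uniformly in $\tau\ne0$. As $t\to0$ they converge for almost all $\tau$, by the choice of $x$. So they converge locally uniformly, and their differentials converge weakly. The limit $T$ satisfies $dT_\tau(\nu)=\beta(\tau)$ almost everywhere. Lemma 3 at $(x,\xi_\tau)$ identifies $\beta(\tau)$ with $\frac12A(x,\xi_\tau)(\nu)$. q.e.d.

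The next lemma is a weak form of Hamel's equation [Ham03].

**Lemma 7** *For almost every $x$ the limit*

$$G(v)=\lim_{t\to0}\frac{F(x+tv,v)-F(x,v)}{2t}$$

*exists for all $v$. The function $G$ is locally Lipschitz, and $dG_v=F_x(x,v)$ for almost all $v$.*

**Proof:** For almost all $(x,v)$, the function $F$ is differentiable at $(x+tv,v)$ for almost all $t$. Short segments minimize length, and their first variation may be computed by dominated convergence. It follows that $t\mapsto F_v(x+tv,v)$ has the weak derivative $F_x(x+tv,v)$.

Let $G_t(x,v)$ denote the quotient in the statement. For each $t$ and almost all $(x,v)$ we obtain

$$\partial_vG_t=\frac12F_x(x+tv,v)+\frac1{2t}\int_0^tF_x(x+sv,v)\,ds .$$

So the functions $G_t$ are locally uniformly Lipschitz in $v$. By the continuity of translations, $\partial_vG_t\to F_x$ in $L^1_{loc}$ with respect to $(x,v)$. Also $G_t$ converges at every point of differentiability of $F$. By Fubini's theorem, for almost every $x$ it converges for a dense set of vectors $v$, hence for all $v$, and the limit has the stated derivative. q.e.d.

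**Lemma 8** *For $n=2$ and projective $F$, statement (E) holds.*

**Proof:** Fix $x$ as in Lemmas 6 and 7, and such that $F$ is differentiable at $(x,v)$ for almost all $v$. The function $Z(v)=-G(v)/F(x,v)$ is homogeneous of degree one. We show that $T$ and $Z$ are one and the same linear function.

Call $(v,\tau)$ *conjugate* if $v$ is a non-zero multiple of a normal at $(x,\xi_\tau)$. For such a pair, the function

$$y\mapsto\log F(y,v)+u(y,\xi_\tau)$$

is at least $\log|\xi_\tau(v)|$, with equality at $y=x$. So its two-sided directional derivatives at $x$ vanish whenever they exist.

For almost every direction $\tau$ we can differentiate along $v$, and get $A(x,\xi_\tau)(v)=2Z(v)$. By Lemma 6,

$$dT_\tau(v)=Z(v). \tag{9}$$

For almost every direction $v$ we can differentiate along $\tau$, and get $F_x(x,v)(\tau)=-F(x,v)T(\tau)$. Since $F_v(x,v)(\tau)=0$, Lemma 7 yields

$$dZ_v(\tau)=T(\tau). \tag{10}$$

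Let $B$ be the unit disc of $F(x,\cdot)$. Parametrize its outer parallel curve at Euclidean distance $1$ by arc length $\sigma$. Let $v(\sigma)$ be the nearest point of $B$, and let $\tau(\sigma)$ be the unit tangent of the curve. These two maps are Lipschitz, and each runs through all directions. The pair $(v(\sigma),\tau(\sigma))$ is always conjugate, and in particular independent.

Define a covector $q(\sigma)$ by $q(v)=Z(v)$ and $q(\tau)=T(\tau)$. It is Lipschitz in $\sigma$. The derivative of a Lipschitz curve vanishes almost everywhere on the preimage of a set of length zero. So for almost every $\sigma$, either $v'=0$ or (10) holds. In the second case $dZ_v=q$, by (10) and Euler's relation. In both cases $(Z\circ v)'=q(v')$. Differentiating $q(v)=Z(v)$ now gives $q'(v)=0$. In the same way (9) gives $q'(\tau)=0$.

Hence $q$ is a constant $q_x$, and $T=Z=q_x$. For almost all $\tau$ we conclude that

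$$A(x,\xi_\tau)(\tau)=T(\tau)=q_x(\tau),\qquad A(x,\xi_\tau)(\nu)=2Z(\nu)=2q_x(\nu).$$

This is the equation in (E). The definition of $T$ shows that $q_x$ is measurable and locally bounded in $x$. q.e.d.

## 6 Characterization of the classical spaces

In the language of Finsler geometry, (E) is a weak form of the statement that $F$ is a projectively flat Berwald metric. For smooth metrics the classification of these is classical. To treat our metrics we use the averaging idea of [Sza81], in the form given in [MT12]. The linear system (13) below is the metrizability equation of projective differential geometry, see [EM08].

We also use Beltrami's theorem in the following form. A smooth Riemannian metric on a convex domain whose geodesics are straight has constant curvature, and a projective transformation maps it isometrically onto an open subset of Euclidean, hyperbolic or elliptic space.

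**Lemma 9** *Suppose that (E) holds on an open convex subset of $R^n$. Then a projective transformation carries $F$ to the Finsler metric of a classical space, restricted to an open subset.*

**Proof:** *Step 1: Parallel transport.* Fix a vector $v$. Along a line $x+tv$ consider the linear differential equation

$$\dot\xi=-q(v)\,\xi-\xi(v)\,q . \tag{11}$$

Wherever $u$ is differentiable and the equation in (E) holds, we have

$$\frac{d}{dt}\,u(x+tv,\xi(t))=A(v)-q(v)-\xi(v)q(\nu)=0 .$$

On almost every line of direction $v$ this applies to almost all $(t,\xi)$. The solution map of (11) is locally bi-Lipschitz. So $u$ is constant along almost all solutions, and by continuity along all of them. Thus on almost every line of direction $v$, (11) defines linear isometries between the dual norms.

*Step 2: Smoothness of $q$.* Let $B_x$ be the unit ball of $F(x,\cdot)$, and put

$$\Gamma_x(\xi,\eta)=\frac1{\operatorname{vol}B_x}\int_{B_x}\xi(y)\,\eta(y)\,dy .$$

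This positive definite form is locally Lipschitz in $x$ and is preserved by linear isometries. By Step 1, almost everywhere and in matrix notation,

$$\partial_v\Gamma=2q(v)\,\Gamma+v\,(\Gamma q)^T+(\Gamma q)\,v^T , \tag{12}$$

where $\partial_v$ now denotes the derivative with respect to $x$ in direction $v$. Multiplying by $\Gamma^{-1}$ and taking the trace shows that $q=d\ell$ for $\ell=\frac1{2n+2}\log\det\Gamma$. With $S=e^{-2\ell}\Gamma$ and $\mu=Sq$, equation (12) becomes

$$\partial_kS^{ij}=\delta^i_k\,\mu^j+\delta^j_k\,\mu^i . \tag{13}$$

We use $\partial_l\partial_kS^{ij}=\partial_k\partial_lS^{ij}$ in the sense of distributions. The choice $i=j=k\ne l$ gives $\partial_l\mu^i=0$. The choice $i=k\ne j=l$ gives $\partial_i\mu^i=\partial_j\mu^j$ (no summation). Hence $\mu$ agrees almost everywhere with an affine map, and $S$ is a polynomial. So $q=S^{-1}\mu$ is smooth after a change on a null set, and $\ell$ and $\Gamma$ are smooth.

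*Step 3: Identification.* Equation (11) is the parallel transport of the connection

$$\nabla_vY=\partial_vY-q(v)\,Y-q(Y)\,v .$$

This connection is torsion-free and has straight geodesics. By (12) it is the Levi-Civita connection of the Riemannian metric $\Gamma^{-1}$, so Beltrami's theorem applies. By Step 1 and continuity, parallel transport preserves $F$ along all segments, and by polygonal approximation along all piecewise smooth curves.

Case 1: The curvature is zero. After the projective transformation, parallel transport is ordinary translation. So $F$ becomes a fixed norm.

Case 2: The curvature is not zero. Then the holonomy group is $SO(n)$. So $F$ is a constant multiple of the Riemannian norm. q.e.d.

Lemmas 4, 8 and 9 combine to a result which needs no completeness.

**Theorem 2** *Let $F$ be a Finsler metric on an open convex subset of $R^n$, projective if $n=2$. If (2) holds for all simplices and hyperplanes, then a projective transformation carries $F$ to the Finsler metric of a classical space, restricted to an open subset.*

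**Theorem 3** *Let $F$ be a complete Finsler metric on an open convex subset of $R^n$ or on $RP^n$. If $n=2$, assume that $F$ is projective. Then the following statements are equivalent.*

1. *Every weighted set of demand points has a median hyperplane passing through $n$ independent demand points.*
2. *This holds for every weighted set of $n+1$ independent points.*
3. *Inequality (2) holds for all simplices and all hyperplanes.*
4. *Up to a projective transformation, $(\Omega,F)$ is a normed space, hyperbolic space or elliptic space.*

**Proof:** Statement 1 contains statement 2, which implies statement 3 by Lemma 1. Statement 4 implies statement 1 by [MS98] for normed spaces, and by Theorem 1 for the other two. It remains to derive statement 4 from statement 3.

Case 1: $\Omega\subset R^n$. Theorem 2 identifies $\Omega$ with an open subset of a classical space. If this subset were proper, some segment of finite length inside it would end at a boundary point. That contradicts completeness.

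Case 2: $\Omega=RP^n$. Lemmas 4, 8 and 9 give a projective transformation which maps an affine chart into a classical space and preserves $F$. The image is the complement of a hyperplane of $RP^n$, so it does not lie in a ball. It is not a normed space either, because the lines of the compact space $\Omega$ have finite length. So $F$ is elliptic on the chart, and by continuity on all of $\Omega$. q.e.d.

In the normed case the transformation maps $\Omega\subset R^n$ onto $R^n$. It is therefore affine, and $d$ itself is derived from a norm.

**Corollary 1** *Let $F$ satisfy the assumptions of Theorem 3.*

1. *$F$ has the strong incidence property if and only if, up to a projective transformation, it defines a smooth normed space or hyperbolic space.*
2. *Let $\Omega\subset R^n$. Then $F$ has the incidence property, with all median hyperplanes pseudo-halving, if and only if $\Omega=R^n$ and $d$ is derived from a norm.*

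**Proof:** By Theorem 3 only the classical spaces have to be examined. Theorem 1 settles hyperbolic and elliptic space. For normed spaces use the results of [MS99] and [MS98] quoted in Section 1. q.e.d.

**Corollary 2** *The Hilbert geometry of a bounded convex domain in $R^n$, $n\ge2$, has the incidence property if and only if the domain is an ellipsoid.*

**Proof:** A Hilbert metric is a complete, continuous, projective Finsler metric, and for an ellipsoid it is hyperbolic. Among bounded convex domains only ellipsoids are projectively equivalent to the domain of a classical space. q.e.d.

## 7 Concluding remarks

Within the class of Theorem 3, the spanned hyperplanes always contain an optimal solution in the classical spaces and in no others. A small example shows the failure. On $R^2$ take the complete projective metric

$$d\big((s,t),(s',t')\big)=13\,|s-s'|+|(t+t^3)-(t'+t'^3)|$$

and the demand points $p=(0,0)$, $a=(2,0)$, $b=(1,1)$. The distance from $a$ to the line $pb$ is $10$, and the distance from $b$ to the line $pa$ is $2$. The line $t=s/2$ passes through $p$. It has distance at most $2$ from $a$ and at most $11/8$ from $b$. With the weights of Lemma 1 its objective value is at most $\frac15+\frac{11}{16}<1$, whereas every spanned line has the value $1$.

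Three questions are not answered here. First, Hilbert's fourth problem also has solutions which do not come from a continuous Finsler metric, and formula (1) is not available for them. Second, we do not know whether the assumption that $F$ is projective can be dropped for $n=2$. Third, Corollary 1 uses pseudo-halving together with the incidence property, and one may ask whether pseudo-halving alone characterizes the normed spaces.
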